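# Failure and repair of the double-estimation-friendly test for high-dimensional logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reusing the data on which a model was fitted is often regarded as a technical blemish. For the double-estimation-friendly test of Shah and Bühlmann in high-dimensional generalised linear models, it can destroy type I error control. We construct i.i.d. data for which $X$ and $Y$ are conditionally independent given $p\ge n$ bounded covariates $Z$, an $s$-sparse logistic model for $Y$ and a compatibility condition both hold, and yet the test rejects with probability tending to one. The sparsity may diverge arbitrarily slowly if $X$ is nearly a function of $Z$. For binary $X$ with conditional probabilities in $[1/4,3/4]$, the example needs $s\gg(n/\log p)^{1/4}$.

We then ask how much noise must be added to the score of the initial Lasso fit to repair the test. Noise of scale $o(s\sqrt{\log p})$ is not enough. Under regularity conditions on the design, weights and residuals, this lower bound is sharp up to a factor $\sqrt{\log n}$ when $s$ grows polynomially in $n$. A single scale, not depending on $s$, gives a valid test throughout the range $s\log p=o(\sqrt n)$ without sample splitting. The main tool is a central limit theorem for delocalised, nearly orthogonal weights that may otherwise depend arbitrarily on the perturbed fit.

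**Keywords:** conditional independence, debiased Lasso, generalised linear models, objective perturbation, sample splitting.

## 1. Introduction

Shah and Bühlmann (2023) call a test of $X\perp\!\!\!\perp Y\mid Z$ *double-estimation-friendly* (DEF) if its statistic is asymptotically standard normal under the null whenever one of two working models is correct: the $Y$-model, for $Y$ given $Z$, or the $X$-model. They establish this property for sparse linear models when $s\log p=o(\sqrt n)$, and for heteroscedastic linear models with known weights (their Theorems 5 and 7).

For generalised linear models, they substitute weights estimated from the same data. They point out that this creates a dependence, and argue informally that it should be too weak to matter. We show that their guarantee does not extend to this procedure, and we find what is needed to extend it.

**Near-duplicate covariates and estimated weights.** Suppose two irrelevant covariates are almost identical and the Lasso selects one of them. Its choice records the sign of the noise in $Y$ along their difference. This has a tiny effect on the estimated weights. However, the DEF test regresses the residuals of $X$ on two differently weighted copies of $Z$. When the copies are nearly collinear, that regression uses large coefficients of opposite signs, and so magnifies the effect. Noise from $Y$ thereby enters the residuals of $X$, and the test detects a correlation that it has itself created.

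A natural remedy is to blur the choice by adding independent noise of scale $K$ to each coordinate of $Z^TY$ in the initial fit. The original test has $K=0$, and the sampling fluctuations of these coordinates are of order $\sqrt n$. For a logistic $Y$-model with $s\log p=o(\sqrt n)$, and under the conditions of Section 2.1, we prove the following.

1. If $s\to\infty$ and $K=o(s\sqrt{\log p})$, the type I error can tend to one.
2. The test is valid at an explicit scale $K_{\max}\asymp\sqrt{n/\log p}$. If $s$ grows polynomially in $n$, it is valid whenever $s\sqrt{\log p\,\log n}\ll K\le K_{\max}$.
3. Suppose $p$ is polynomial in $n$ and the final regression for $X$ leaves a non-vanishing fraction of its response unexplained. Then the original test is valid for $s\le n^{1/8-\varepsilon}$ and can fail for $s\ge n^{1/4}$. We do not close this last gap.

### 1.1 Relation to sample splitting

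Debiasing a generalised linear model requires a direction that is nearly orthogonal to a weighted design. The weights depend on the response, and this is usually handled in one of three ways.

The first is to assume that the direction estimates a fixed sparse target (van de Geer et al., 2014; Ning and Liu, 2017). Doubly robust methods similarly assume that the misspecified fit has a sparse or approximately sparse limit (Smucler et al., 2019; Dukes and Vansteelandt, 2021). DEF inference is meant to avoid such assumptions.

The second is to estimate the weights on independent observations (Janková et al., 2020).

The third is to reweight the score so that the direction depends on the design alone, with the fit entering smoothly and one observation at a time (Guo et al., 2021). The DEF residuals do not have this form.

Theorem 3 below needs no limiting direction, no held-out data, and no continuity in the dependence on the fit. Theorem 2 shows that its randomisation cannot be dropped.

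### 1.2 Other related work

Adding a random linear term to an objective is an established device in differential privacy (Chaudhuri et al., 2011) and selective inference (Tian Harris et al., 2016). The formula we use for the density of the resulting estimator comes from that literature; see also Zhou (2014). The closest work in spirit is approximate co-sufficient sampling (Barber and Janson, 2022; Zhu and Barber, 2023), which conditions on a perturbed fit and resamples the whole data set. We study a single linear statistic, and obtain a normal limit together with nearly matching bounds on the noise required.

General bounds for adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016) control bias through the information that a fit carries about the data. We borrow this idea for a remainder term. On its own it gives a bound of order $\sqrt{s\log p}$ here, which diverges. The improvement comes from near-orthogonality.

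### 1.3 Organisation of the paper

Section 2 defines the test and gives the counterexample. Section 3 contains the central limit theorem and its consequences, and Section 4 is a discussion. Proofs are in the appendix.

## 2. Failure of the DEF property

### 2.1 The test

Let $Y,X\in\mathbb R^n$, and let $Z\in\mathbb R^{n\times p}$ have rows $z_i$ and columns $Z_j$, where $p\ge n$. We condition on $Z$. Products, ratios and functions of vectors are taken entrywise. Write
$$\langle a,b\rangle_n=a^Tb/n,\qquad \|a\|_n^2=\langle a,a\rangle_n,\qquad \|a\|_{n,4}^4=\frac1n\sum_ia_i^4 .$$
Let $\mu(x)=e^x/(1+e^x)$ and $d=\sqrt{\mu'}$. Fix any $A>1$ and set
$$\lambda=A\sqrt{2\log p/n},\qquad K_{\max}=\frac{n\lambda}{16\log p}.$$

Let $W\in\mathbb R^p$ have i.i.d. standard logistic entries, independent of the data. For $0\le K\le K_{\max}$, the initial fit is
$$\hat\beta^Y\in\operatorname*{argmin}_b\Big\{\frac1n\sum_{i}\big[\log(1+e^{z_i^Tb})-Y_iz_i^Tb\big]-\frac KnW^Tb+\lambda\|b\|_1\Big\}.\tag{1}$$
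It gives weights $D^Y=d(Z\hat\beta^Y)$ and Pearson residuals $\{Y-\mu(Z\hat\beta^Y)\}/D^Y$. A logistic $X$-model is fitted in the same way, using an independent copy of $W$. For a linear $X$-model we use the loss $\|X-Zb\|_n^2/2$, weights $D^X=1$ and raw residuals.

Let $H^Y$ have columns $D^YZ_j/\|D^YZ_j\|_n$. Define $H^X$ likewise and put $H=(H^Y,H^X)$. The square-root Lasso regression of a vector $a$ on $H$ minimises $\|a-H\vartheta\|_n+\lambda\|\vartheta\|_1$. The test proceeds as follows.

1. Regress the Pearson residuals of $Y$ on $H^Y$, and those of $X$ on $H^X$, by the square-root Lasso. Call the residuals $\tilde R^Y$ and $\tilde R^X$.
2. Regress each of $\tilde R^Y$ and $\tilde R^X$ on $H$ by the square-root Lasso. Call the residuals $R^Y$ and $R^X$.
3. Compute
$$T_K=\sqrt n\,\frac{(R^X)^TR^Y}{\|R^X\|_2\|R^Y\|_2}.$$

Minimisers are selected measurably, and undefined quantities are set to zero. Then $T_0$ is the statistic $T_{\text{GLM-DEF}}$ of Shah and Bühlmann (2023, Section 3.3.2), with Lasso initial fits and columns scaled to unit mean square.

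The following conditions describe a correct $Y$-model. Throughout, $M$ is a constant.

- **(Y1)** The $Y_i$ are independent Bernoulli variables with means $\mu(z_i^T\beta)$, and $\|Z\beta\|_\infty\le M$. The support $S$ of $\beta$ has at most $s$ elements, where $s\ge1$ and $s\log p=o(\sqrt n)$.
- **(Y2)** We have $|Z_{ij}|\le M$ and $\max_j|\|Z_j\|_n-1|\to0$. Moreover,
$$\begin{aligned}\|b_S\|_1/\sqrt s+\|Zb\|_{n,4}&\le M\|Zb\|_n&&\text{if }\|b_{S^c}\|_1\le7\|b_S\|_1,\\ \|Zb\|_n&\le M\|b\|_2&&\text{if }\|b\|_0\le1/\lambda .\end{aligned}$$
- **(Y3)** With probability tending to one, $\max_iD_i^X\le M\min_iD^X_i$ and $R^X\ne0$. Also $\|R^X\|_\infty/\|R^X\|_2\to0$ in probability.
- **(X$j$)** Condition (Y$j$) with the roles of $X$ and $Y$ exchanged.

Condition (Y2) combines compatibility, a fourth moment bound and an upper sparse eigenvalue bound. It holds with high probability for a design of independent random signs. The residual condition in (Y3) is equivalent to the Lyapunov condition of Shah and Bühlmann. Conditions (Y1)–(Y3) impose no model on $X$, whose entries may be dependent.

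Write $\zeta=Y-\mu(Z\beta)$. The next lemma shows that the usual bias terms are negligible.

**Lemma 1.** *Suppose $X\perp\!\!\!\perp Y\mid Z$, (Y1)–(Y3) hold and $0\le K\le K_{\max}$. With $u=R^X/\|R^X\|_2$,*
$$T_K=\{1+o_P(1)\}\,u^T(\zeta/D^Y)+o_P(1).\tag{2}$$
*If (X1)–(X3) also hold, then $T_K=n^{-1/2}\sum_ie_i^Xe_i^Y+o_P(1)$, where $e^Y=\zeta/d(Z\beta)$ and $e^X$ is defined analogously.*

If $D^Y$ were replaced by the true weights, $u$ would be independent of $\zeta$ and (2) would give a normal limit. The only remaining issue is the dependence on $\hat\beta^Y$.

### 2.2 A counterexample

**Example 1.** The rows are i.i.d. To generate one, draw $U\sim\text{Bernoulli}(1/2)$ and independent random signs $E,F,G_{j1},\dots,G_{j4},G'_l$, where $1\le j\le\lfloor s/2\rfloor-1$. Put $I=(1-U)\mathbb 1\{E=F=1\}$. The covariates and their coefficients in the logistic model for $Y$ are as follows.

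| Covariates | Coefficient |
|---|---|
| $\sqrt2\,UG_{j1}$ and $\sqrt2\,UG_{j2}$ | $C_*\lambda$ each |
| the *twins* $\sqrt2\,U(2G_{j1}+2G_{j2}+G_{j3})/3\pm\gamma IG_{j4}$ | $0$ |
| $\sqrt2(1-U)$ | $1/\sqrt2$ |
| $\sqrt2(1-U)E$ | $\tau/\sqrt2$ |
| $\sqrt2(1-U)F$ | $0$ |
| $\sqrt2\,UG_l'$, as many as are needed to reach $p$ | $0$ |

Let $f=c_*(1-U)EF$, where $c_*\in(0,1/2]$ is a constant with $A^2(1-c_*^2/2)>1$. Given the variables above, draw $B\in\{-1,1\}$ with mean $f$, independently of $Y$. For a noise level $\nu\in(0,1]$, set
$$X^\circ=f+\nu(B-f).$$
Take $X=X^\circ$ if the working $X$-model is linear, and $X=(1+X^\circ)/2$ if it is logistic. In the logistic case with $\nu=1$, $X$ is binary and $P(X=1\mid Z)\in[1/4,3/4]$.

Here $X\perp\!\!\!\perp Y\mid Z$, the $Y$-model is correct, and the mean in the $X$-model omits a single interaction. The loadings $(2,2,1)/3$ come from the example of Zhao and Yu (2006) in which the Lasso selects an irrelevant variable.

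**Theorem 2.** *Let $s\to\infty$ with $s\log p=o(\sqrt n)$. Suppose that*
$$K=o(s\sqrt{\log p}),\qquad s^2\lambda^2\le\nu\le1,\qquad\nu=o(s^2\lambda).$$
*There are a constant $C_*$ and sequences $\gamma,\tau\to0$ for which Example 1 satisfies (Y1) and (Y2) with probability tending to one, satisfies (Y3), and has $T_K\to-\infty$ in probability.*

The choice $\nu=s^2\lambda^2$ is always allowed. Hence the original test fails however slowly $s$ diverges. The choice $\nu=1$ is allowed as soon as $s\gg(n/\log p)^{1/4}$. For polynomial $p$ this is far below the sparsity $\sqrt n/\log p$ permitted with known weights.

## 3. Restoring the DEF property

### 3.1 Weights that depend on the fit

We first explain informally why $s\sqrt{\log p}$ is the relevant scale. Given $\hat\beta^Y$, the law of $\zeta$ is tilted by a likelihood that depends essentially on $O(s)$ coordinates of $Z^T\zeta$. Its logarithmic derivative in each is $O(1/K)$. A unit shift of $\zeta$ in a nearly orthogonal direction moves each coordinate by $O(\sqrt{\log p})$, and so changes the log-likelihood by $O(s\sqrt{\log p}/K)$. If this is small, the fit reveals almost nothing about $\zeta$ in that direction.

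Binary responses cannot be shifted, and most of the proof deals with this difficulty. We use the following condition.

- **(K)** We have $K\le K_{\max}$, and at least one of the following holds:
  - (a) $K/(n^{1/4}\sqrt s)\to\infty$;
  - (b) $K/(s\sqrt{\log p\,\log n})\to\infty$ and $K\ge n^\varepsilon$ for a fixed $\varepsilon>0$.

**Theorem 3.** *Assume (Y1), (Y2) and (K). Let $u\in\mathbb R^n$ be any measurable function of $\hat\beta^Y$ and of variables independent of $(Y,W)$. Suppose that $\|u\|_2\to1$ and $\|u\|_\infty\to0$ in probability, and that for some constant $M'$,*
$$P\big(\|Z^T(D^Yu)\|_\infty\le M'\sqrt{\log p}\big)\to1.\tag{3}$$
*Then $u^T(\zeta/D^Y)\xrightarrow{d}N(0,1)$.*

The theorem does not ask how $u$ was computed. It therefore applies to any debiasing direction that meets these conditions.

### 3.2 The perturbed test

The KKT conditions for $R^X$ imply (3). Lemma 1, Theorem 3 and the symmetry of $T_K$ now give the following result.

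**Corollary 4.** *Assume (K), and either (Y1)–(Y3) or (X1)–(X3). If $X\perp\!\!\!\perp Y\mid Z$, then $T_K\xrightarrow{d}N(0,1)$.*

The choice $K=K_{\max}$ satisfies (K)(a) exactly when $s\log p=o(\sqrt n)$. It thus recovers the full sparsity range of the linear theory, and requires no knowledge of $s$.

When $s\ge n^\varepsilon$, Theorem 2 and (K)(b) determine the amount of noise needed up to a factor $\sqrt{\log n}$. Relative to the sampling noise in the score, it is $s/\sqrt n$ up to logarithms.

At a null distribution satisfying both sets of conditions, Lemma 1 gives $T_K-T_0=o_P(1)$. The perturbation therefore costs no asymptotic power against alternatives contiguous to such a null.

### 3.3 The unperturbed test

Because so little noise is needed, we can sometimes compare the original fit with a perturbed one that is never computed.

**Theorem 5.** *Assume (Y1)–(Y3) with $K=0$, and let $s\log p\le n^{1/8-\varepsilon}$ for a fixed $\varepsilon>0$. Suppose that*
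$$P\big(\|R^X\|_2\ge\|\tilde R^X\|_2/M\big)\to1.\tag{4}$$
*If $X\perp\!\!\!\perp Y\mid Z$, then $T_0\xrightarrow{d}N(0,1)$.*

Theorem 2 with small $\nu$ shows that (4) cannot be omitted. With $\nu=1$ the example satisfies (4), so the exponent $1/8$ cannot be raised above $1/4$.

## 4. Discussion

The dependence caused by estimated weights is a real obstacle to DEF inference. It can make the type I error tend to one even though the Lasso attains its usual rates and the usual bias terms vanish. This contradicts no theorem of Shah and Bühlmann, but it limits how far their Theorem 7 extends. A small perturbation of the initial fits removes the obstacle.

Several questions remain open. We do not know the exact sparsity exponent for the original test under (4), or whether the factor $\sqrt{\log n}$ in (K)(b) is necessary. The counterexample uses near-duplicate irrelevant covariates, which compatibility permits. It says nothing about designs whose sparse eigenvalues are all bounded below. Finally, we have treated only the case in which the correct model is logistic.

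## Appendix: Proofs

Constants $c,C>0$ may change between occurrences, and $a\lesssim b$ means $a\le Cb$. We write "w.h.p." for "with probability tending to one". By (Y1),
$$s\lambda\to0\qquad\text{and}\qquad\sqrt n\,s\lambda^2\to0 .$$

### A.1 The initial fit

Put $Q(b)=n^{-1}\sum_i[\log(1+e^{z_i^Tb})-\mu(z_i^T\beta)z_i^Tb]$. The objective in (1) is
$$Q(b)-g^Tb+\lambda\|b\|_1,\qquad g=(Z^T\zeta+KW)/n.\tag{5}$$
Hoeffding's inequality and the logistic tail bound give, w.h.p.,
$$\|Z^T\zeta\|_\infty\le n\lambda/2,\qquad K\|W\|_\infty\le2K\log p\le n\lambda/8.\tag{6}$$
Define $J(b)=\{j:|\nabla_jQ(b)|\ge\lambda/8\}$.

**Lemma 6.** *Assume (Y1) and (Y2). There is a constant $C$ such that, for large $n$ and any $g$ with $\|g\|_\infty\le3\lambda/4$, the objective (5) has a minimiser and every minimiser lies in*
$$\mathcal B=\big\{b:\ \|b-\beta\|_1\le Cs\lambda,\ \ \|Z(b-\beta)\|_{n,4}\le C\sqrt s\lambda,\ \ \operatorname{supp}b\subseteq J(b),\ \ |J(b)|\le Cs\big\}.$$

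*Proof.* Since $\beta$ minimises $Q$, the objective is coercive. Let $\beta+\Delta$ lie on the segment from $\beta$ to a minimiser $b$. By convexity,
$$0\le Q(\beta+\Delta)-Q(\beta)\le\tfrac74\lambda\|\Delta_S\|_1-\tfrac14\lambda\|\Delta_{S^c}\|_1 .$$
Thus $\Delta$ lies in the cone in (Y2). If $\|\Delta\|_1\le1$, the linear predictors are bounded and the middle term is at least $c\|Z\Delta\|_n^2$. Then (Y2) gives $\|Z\Delta\|_{n,4}\lesssim\sqrt s\lambda$ and $\|\Delta\|_1\lesssim s\lambda=o(1)$. By continuity these bounds hold on the whole segment.

For $J'\subseteq J(b)$ with $|J'|\le1/\lambda$, the sparse eigenvalue bound gives
$$|J'|\lambda^2/64\le\|\nabla_{J'}Q(b)\|_2^2\le M^2\|Z(b-\beta)\|_n^2\lesssim s\lambda^2 .$$
As $s=o(1/\lambda)$, this forces $|J(b)|\lesssim s$. Finally, the KKT conditions give $|\nabla_jQ(b)|\ge\lambda/4$ when $b_j\neq0$. ∎

### A.2 Proof of Lemma 1

Condition on $X$ and its perturbation, and put $h=Z(\hat\beta^Y-\beta)$. By Lemma 6, w.h.p. $\|h\|_\infty=o(1)$ and $\|h^2\|_n\lesssim s\lambda^2$. A Taylor expansion writes the Pearson residuals of $Y$ as
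$$\hat e+H^Y\vartheta,\qquad\text{where }\ \hat e=\zeta/D^Y+O(h^2),\quad\|\vartheta\|_1\lesssim s\lambda .$$
The law of large numbers gives $\|\hat e\|_n\to1$ in probability.

We claim that $\|H^T\hat e\|_\infty\le an\lambda\|\hat e\|_n$ w.h.p. for any fixed $a\in(1/A,1)$. The entries of $H$ are bounded, so the $O(h^2)$ term contributes $o(n\lambda)$.

- For a column of $H^Y$, the inner product with $\zeta/D^Y$ is $\{1+o(1)\}Z_j^T\zeta/\|d(Z\beta)Z_j\|_n$.
- For a column of $H^X$, write $\zeta/D^Y=e^Y+\chi h\zeta+O(h^2)$, where $\chi$ is a bounded deterministic vector. W.h.p. the middle term contributes at most
$$\|\hat\beta^Y-\beta\|_1\max_{j,l}|(H_j^X\chi Z_l)^T\zeta|\lesssim ns\lambda^2=o(n\lambda).$$

The leading terms are sums of bounded independent centred variables with total variance $n$. Bernstein's inequality and a union bound prove the claim.

Let $\hat\vartheta$ be the square-root Lasso solution for the response $\hat e+H^Y\vartheta$. Comparing its objective with that of $\vartheta$, and using the claim, we obtain
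$$\|\hat e\|_n-a\lambda\|\vartheta-\hat\vartheta\|_1\le\|\hat e+H^Y(\vartheta-\hat\vartheta)\|_n\le\|\hat e\|_n+\lambda\|\vartheta\|_1-\lambda\|\hat\vartheta\|_1 .$$
Hence $\|\hat\vartheta\|_1\le\|\vartheta\|_1(1+a)/(1-a)$, as in Theorem 7 of Shah and Bühlmann. Repeating this for the regression on $H$ gives
$$R^Y=\hat e+H\vartheta',\qquad\|\vartheta'\|_1\lesssim s\lambda,\qquad\|R^Y\|_n=1+o_P(1).\tag{7}$$
The KKT conditions for $R^X$ give $\|H^Tu\|_\infty\le\sqrt n\lambda$. Therefore $u^TR^Y=u^T(\zeta/D^Y)+O(\sqrt n\,s\lambda^2)$, which proves (2).

If both models hold, (7) also applies to $R^X$. Together with the claim, this gives
$$T_K=n^{-1/2}\sum_i\frac{\zeta_i^X\zeta_i}{D_i^XD_i^Y}\,\{1+o_P(1)\}+o_P(1),$$
where $\zeta^X$ is the centred $X$. Expand the reciprocal weights about their true values. As above, the linear terms contribute $O_P(s\lambda\sqrt{\log p})$ and the quadratic terms contribute $O_P(\sqrt n\,s\lambda^2)$. Both tend to zero. ∎

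### A.3 Proof of Theorem 2

Choose $\omega\to\infty$ so slowly that
$$\omega^2=o(\min\{s,\log p\}),\qquad\omega^3\nu=o(s^2\lambda),\qquad\omega^2K=o(\sqrt n\,s\lambda).$$
Set $\gamma=s\lambda/\omega^2$ and $\tau=s^2\lambda^2/(\omega^3\nu)$. Then
$$\tau\to0,\qquad\frac\lambda\tau\to0,\qquad\frac{s\gamma\lambda}{\tau}=\omega\nu,\qquad\sqrt n\,\gamma\lambda\to0,\qquad\frac{K}{\sqrt n\,\gamma}\to0 .$$
The symbols $U,E,F,I,G_{jl}$ now denote vectors of $n$ observations. All bounds below hold w.h.p., uniformly in $j$. In particular, $K\|W\|_\infty/n=o(\lambda)$.

**Step 1: the design.** Form $\Phi$ from $Z$ by replacing each pair of twins with $\sqrt2\,UG_{j3}$ and $\sqrt8\,IG_{j4}$. The columns of $\Phi$ are bounded and orthonormal in the population. Hence $\Phi^T\Phi/n$ differs from the identity by $O(\lambda)$ in each entry.

We can write $Zb=\Phi x$, where $\|x\|_1\lesssim\|b\|_1$ and $\|b_S\|_2\lesssim\|x\|_2\lesssim\|b\|_2$. Then
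$$\big|\|Zb\|_n^2-\|x\|_2^2\big|\lesssim\lambda\|x\|_1^2 .$$
This gives the sparse eigenvalue bound. On the cone we have $\|x\|_1\lesssim\sqrt s\|x\|_2$, so $\|Zb\|_n\asymp\|x\|_2$ and compatibility follows.

For the fourth moment, let $\mathbf G$ be an $n\times p$ matrix of independent signs. The sub-Gaussian Chevet inequality and convex concentration (Vershynin, 2018, Theorems 8.7.1 and 5.2.16) give, w.h.p.,
$$\sup\{\|\mathbf Gx\|_4:\|x\|_2\le1,\ \|x\|_1\le C\sqrt s\}\lesssim n^{1/4}+\sqrt{s\log p}\lesssim n^{1/4}.$$
Apart from three bounded columns, $\Phi$ consists of two sign matrices whose rows are multiplied by bounded factors. This proves (Y2). Condition (Y1) holds because $s\lambda\to0$.

**Step 2: the fit for $Y$.** Let $\hat\mu=\mu(Z\hat\beta^Y)$ and $\Delta=\hat\beta^Y-\beta$. Let $\Sigma$ be the population Gram matrix with weight $1/4$ where $U=1$ and weight $\mu'(1+\tau E)$ where $U=0$. It is block diagonal.

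Linearise $\mu$ about $0$ where $U=1$, and about $1+\tau E$ where $U=0$. Lemma 6 and entrywise concentration of the weighted Gram matrix give $\|\nabla Q(\hat\beta^Y)-\Sigma\Delta\|_\infty\lesssim s\lambda^2$. The KKT conditions therefore read
$$\Sigma\Delta=g-\lambda\rho+o(\lambda),\tag{8}$$
where $\rho$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta^Y$ and $\|g\|_\infty\le\lambda/2+o(\lambda)$.

Consider block $j$. Let $\Delta_1,\Delta_2$ be the errors in its two true coefficients. Let $b_j^\pm$ be the fitted coefficients of its twins, and put $m_j=b_j^++b_j^-$ and $\delta_j=b_j^+-b_j^-$. After averaging the two twin equations, the left sides of (8) are
$$\tfrac14\big(\Delta_1+\tfrac23m_j\big),\qquad\tfrac14\big(\Delta_2+\tfrac23m_j\big),\qquad\tfrac14\big(\tfrac23\Delta_1+\tfrac23\Delta_2+m_j\big).$$
This system is invertible, so $|\Delta_1|,|\Delta_2|,|m_j|\le C_0\lambda$ for an absolute constant $C_0$. Take $C_*=C_0+1$. Both true variables then have subgradient $1$. Subtracting $2/3$ times the sum of the first two equations from the third gives
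$$\frac{m_j}{36}\ge\frac\lambda3-\frac13\big|\langle\sqrt2\,UG_{j3},\zeta\rangle_n\big|-o(\lambda)\ge\frac\lambda6-o(\lambda).$$
Thus $m_j\ge5\lambda$.

The difference of the twin equations is
$$\lambda(\rho_j^+-\rho_j^-)=-\gamma^2\mu'(1+\tau)\delta_j/4+o(\lambda).$$
This rules out twins of opposite signs. Hence $b_j^\pm\ge0$ and $|\delta_j|\le C_0\lambda$.

Equation (8) also shows that the coefficient of $\sqrt2(1-U)F$ is zero, and that the errors for $\sqrt2(1-U)$ and $\sqrt2(1-U)E$ are $O(\lambda)$. Where $U=0$, the fitted linear predictor is therefore
$$b_0+\hat\tau E+\pi,\qquad\pi=\gamma I\sum_j\delta_jG_{j4},$$
with $b_0=1+O(\lambda)$ and $\hat\tau=\tau+O(\lambda)$. By Step 1,
$$\|\pi\|_n\lesssim\sqrt s\gamma\lambda,\qquad\|\pi\|_\infty\lesssim s\gamma\lambda,\qquad|\langle\pi,G_{j4}\rangle_n|\lesssim\gamma\lambda.\tag{9}$$
Also $\langle\pi,1\rangle_n=O_P(s\gamma\lambda/\sqrt n)$, since $\mathbb E|\langle I,G_{j4}\rangle_n|\le n^{-1/2}$.

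**Step 3: the fit records the noise.** Put $\Gamma_j=\sqrt n\langle IG_{j4},\zeta\rangle_n$. Where $I=1$, we have
$$\hat\mu-\mu(Z\beta)=\text{constant}+\mu'(b_0+\hat\tau)\pi+O(\pi^2),$$
and the constant is $O(\lambda)$. By (9), the inner product of this vector with $IG_{j4}$ is $O(\lambda^2+\gamma\lambda)=o(n^{-1/2})$. The exact KKT conditions thus give
$$\lambda(\rho_j^+-\rho_j^-)=\frac{2\gamma}{\sqrt n}(\Gamma_j+r_j),\qquad|r_j|\le o(1)+\frac{K|W_j^+-W_j^-|}{2\sqrt n\,\gamma}.$$
In particular $\sum_j|r_j|=o_P(s)$.

If $|\Gamma_j|>|r_j|$, the twin with the smaller subgradient has coefficient zero, and so $\delta_j=m_j\operatorname{sgn}\Gamma_j$. In every case,
$$\delta_j\Gamma_j\ge5\lambda|\Gamma_j|-(5+C_0)\lambda|r_j| .$$
Given $(I,\zeta)$, the $\Gamma_j$ are i.i.d. Rademacher sums with variance $\|I\zeta\|_n^2\asymp1$. The inequalities of Khintchine and Chebyshev give $\sum_j|\Gamma_j|\ge cs$. Consequently
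$$\sqrt n\langle\pi,\zeta\rangle_n=\gamma\sum_j\delta_j\Gamma_j\ge cs\gamma\lambda.\tag{10}$$

**Step 4: the residuals for $X$.** Every covariate has zero population inner product with $X^\circ$. For the three columns supported on $\{U=0\}$, the empirical inner products are $O_P(n^{-1/2})$. For every other column, the summands have variance $\nu^2+O(\gamma^2)$, whereas
$$\mathbb E(X_i^\circ)^2=\nu^2+(1-\nu^2)c_*^2/2\ge\max\{\nu^2,c_*^2/2\}.$$
Bernstein's inequality gives $\|Z^TX^\circ\|_\infty\le an\lambda\|X^\circ\|_n$ for some $a<1$. As $|X_i^\circ|\le1$, the initial fit and the regression on $H^X$ both return zero. For either working model, $D^X$ is constant and
$$\tilde R^X=X^\circ=f+\xi,\qquad\xi=\nu(B-f).$$

Where $U=0$, write $D^Y=c_0+c_1E+c_1\psi$, with
$$c_0+c_1E=d(b_0+\hat\tau E),\qquad\psi=I\{d(b_0+\hat\tau+\pi)-d(b_0+\hat\tau)\}/c_1 .$$
Here $c_1=\{1+o(1)\}\tau d'(1)$ and $d'(1)\ne0$. Thus $\psi=\{1+o(1)\}\pi/\tau+O(\pi^2/\tau)$, where the factor in braces is a scalar. Since $\|\pi\|_n^2/\tau\lesssim\gamma\lambda\omega\nu=o(\lambda\nu)$, the bounds on $\pi$ imply
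$$\begin{gathered}\|\psi\|_n\lesssim\omega\nu/\sqrt s=o(\nu),\qquad\|\psi\|_\infty\lesssim\omega\nu,\\ \tau\|\psi\|_n^2+|\langle\psi,1\rangle_n|+\gamma|\langle\psi,G_{j4}\rangle_n|=o(\lambda\nu).\end{gathered}\tag{11}$$

Let $F'=(1-U)F$ and $q=EF'+\psi$. Because $F=1$ on the support of $\psi$,
$$D^YF'=c_0F'+c_1q,\qquad X^\circ=c_*q+\xi-c_*\psi .$$
First restrict the final regression to the two columns of $H$ proportional to $F'$ and $D^YF'$. Its residual has the form
$$R=\xi-c_*\psi+t_1F'+t_2q .$$
The KKT conditions and $\lambda/\tau\to0$ show that $\langle R,F'\rangle_n$ and $\langle R,q\rangle_n$ are $o(\|R\|_n)$. The Gram matrix of $(F',q)$ tends to half the identity, and both vectors have inner product $o(\nu)$ with $\xi-c_*\psi$. It follows that
$$|t_1|+|t_2|=o(\nu),\qquad\|R\|_n/\nu\to(1-c_*^2/2)^{1/2}>1/A.\tag{12}$$

We next check the KKT conditions for all other columns of $H$. Given $(Z,Y,W)$, the entries of $\xi/\nu$ are independent, bounded and centred, with variance at most one. Hence $\|H^T\xi\|_\infty\le an\lambda\nu$ for every fixed $a>1/A$.

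The remainder
$$R-\xi=t_1F'+t_2EF'-(c_*-t_2)\psi$$
is supported on $\{U=0\}$. On this set, each of the other columns is a bounded linear combination of the vectors $1$, $E$, $\gamma IG_{j4}$ and their products with $c_1\psi$.

- The first three vectors have inner products $O(\lambda)$ with $F'$ and $EF'$. By (11), they have inner products $o(\lambda\nu)$ with $\psi$.
- For the products with $c_1\psi$, use $E=F'=1$ on the support of $\psi$. By (11), their inner products with $R-\xi$ are $o(\lambda\nu)$.

So $R-\xi$ has inner product $o(\lambda\nu)$ with every other column. By (12), their KKT inequalities hold strictly. Every solution of the full regression is therefore a solution of the restricted one, and we may take $R^X=R$. In particular $\|R^X\|_\infty/\|R^X\|_2\lesssim\omega/\sqrt n$, which proves (Y3). When $\nu=1$, (12) also proves (4).

**Step 5: the statistic.** Put $N=\sqrt n\langle\psi/D^Y,\zeta\rangle_n$. A Taylor expansion, (9) and (10) give
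$$N=\frac{1+o(1)}{\tau d(1)}\sqrt n\langle\pi,\zeta\rangle_n+O\big(\sqrt n\,\gamma\lambda\,\omega\nu\big)\ge c\,\omega\nu .$$
Conditioning on $(Z,Y,W)$ shows that $\sqrt n\langle\xi/D^Y,\zeta\rangle_n=O_P(\nu)$. Where $U=0$, we have
$$1/D^Y=(c_0+c_1E)^{-1}(1-c_1\psi/D^Y),$$
so the term $t_1F'+t_2EF'$ contributes $o_P(\nu)+o(N)$. Altogether,
$$u^T(\zeta/D^Y)=\frac{O_P(\nu)-\{c_*+o(1)\}N}{\|R\|_n}\le O_P(1)-c\,\omega .$$
Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 3

Under either part of (K) we have $s\sqrt{\log p}/K\to0$. Put $\sigma=\sqrt s/K$.

**Step 1: the conditional law of the fit.** Let $\chi_0$ be smooth, equal to the identity on $[-1/2,1/2]$, bounded by $5/8$, and with bounded derivatives of every order. Write $t=Z^T\zeta$ and $\bar t_j=n\lambda\chi_0(t_j/(n\lambda))$. Let $b$ minimise (5) with $g=(\bar t+KW)/n$. By (6) and Lemma 6, $b=\hat\beta^Y\in\mathcal B$ w.h.p., so we may work with $b$.

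The minimisers of (5) form the subdifferential of a convex conjugate at $g$. There is therefore at most one for almost every $g$. On a given support $V$ with given signs, the KKT conditions express $g$ as
$$\nabla Q(b)+(\lambda\operatorname{sgn}b_V,\ x),\qquad x\in[-\lambda,\lambda]^{V^c}.$$
The Jacobian of this map in $(b_V,x)$ is $\det\nabla^2_{VV}Q(b)$. By the area formula, the law of $b$ given $\zeta$, restricted to $\mathcal B$, has density $L_b(t)=\prod_j\ell_{bj}(t_j)$ with respect to
$$\Pi(db)=\sum_V(n/K)^{|V|}\det\nabla^2_{VV}Q(b)\,db_V .$$
Writing $x_j=\{n\nabla_jQ(b)-\bar t_j\}/K$ and $\Lambda=n\lambda/K$, the factors are
$$\ell_{bj}(t_j)=\begin{cases}\mu'(x_j+\Lambda\operatorname{sgn}b_j),&b_j\ne0,\\(1-e^{-2\Lambda})\,\mu(\Lambda+x_j)\,\mu(\Lambda-x_j),&b_j=0.\end{cases}$$
The second line equals $\mu(x_j+\Lambda)-\mu(x_j-\Lambda)$. Hadamard's inequality, $|V|\lesssim s$ and $p\ge n$ give
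$$L_b(t)\le1,\qquad\Pi(\mathcal B)\le e^{Cs\log p}.\tag{13}$$

Put $\phi_{bj}=\log\ell_{bj}$. For each $k\ge1$, we have $|(\log\mu')^{(k)}|\le C_k$ and $|(\log\mu)^{(k)}(x)|\le C_k\min(1,e^{-x})$. If $j\notin J(b)$, then $b_j=0$ and $\Lambda-|x_j|\ge\Lambda/4\ge4\log p$. Since $K\le n\lambda$, the chain rule yields, for all $b\in\mathcal B$ and all $t$,
$$|\phi_{bj}^{(k)}|\le\begin{cases}C_kK^{-k},&j\in J(b),\\C_kK^{-k}p^{-4},&j\notin J(b).\end{cases}\tag{14}$$

**Step 2: derivatives in one observation.** Regard $L=L_b(Z^T\zeta)$ as a function of $\zeta\in\mathbb R^n$. Define
$$\theta_i=\partial_i\log L=\sum_jZ_{ij}\phi'_{bj}(t_j),\qquad P_{ik}=\partial_i^kL/L .$$
By (14), $|\partial_i^k\log L|\lesssim s/K^k$, and $s/K^k\le\sigma^k$ when $k\ge2$. Hence for each fixed $k\geq1$,
$$|\theta_i|\lesssim s/K,\qquad|P_{ik}|\lesssim(|\theta_i|+\sigma)^k\lesssim s/K.\tag{15}$$

A better bound holds on average over $b$. For all real $y$,
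$$L_b(t+yz_i)\ge L_b(t)\exp(y\theta_i-Cy^2\sigma^2).$$
The left side integrates to at most one over $\mathcal B$. Thus, for every $t$,
$$\int_{\mathcal B}e^{y\theta_i}L_b(t)\,\Pi(db)\le e^{Cy^2\sigma^2}.\tag{16}$$
That is, $\theta_i$ is sub-Gaussian at scale $\sigma$.

**Step 3: a substitute for integration by parts.** Let $v_i=\operatorname{Var}\zeta_i$, which is bounded below, and fix $r\ge1$. There are bounded constants $c_{i1},\dots,c_{i,r-1}$ such that every smooth $G$ satisfies
$$\Big|\mathbb E\,\zeta_iG(\zeta_i)-v_i\mathbb E\,G'(\zeta_i)-\sum_{k=1}^{r-1}c_{ik}\,\mathbb E\,\zeta_iG^{(k)}(\zeta_i)\Big|\le C\int_{-1}^1|G^{(r+1)}|.\tag{17}$$
Indeed, the left side vanishes for affine $G$. For $G(x)=x^{k+1}$, the constant $c_{ik}$ has coefficient $(k+1)!\,v_i$ and later constants do not appear. We can therefore choose them successively so that the left side vanishes for all polynomials of degree at most $r$. Taylor's theorem then gives (17).

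**Step 4: Stein's method.** Choose $\eta_n\to0$ slowly, and condition on the auxiliary variables on which $u$ depends. Put $w=w(b)=u/d(Zb)$. Let $\mathcal B'$ consist of those $b\in\mathcal B$ for which the inequality in (3) holds and
$$\|w\|_\infty\le\eta_n,\qquad\Big|\sum_iv_iw_i^2-1\Big|\le\eta_n .$$
Then $b\in\mathcal B'$ w.h.p. Write
$$\mathbb E_*[\,\cdot\,]=\int_{\mathcal B'}\mathbb E_\zeta[\,\cdot\;L]\,\Pi(db)$$
for expectation restricted to this event. All bounds below are uniform in the auxiliary variables.

Let $T=w^T\zeta$ and $T^{(i)}=T-w_i\zeta_i$. For a bounded Lipschitz function $\varphi$, Stein's equation
$$f'(x)-xf(x)=\varphi(x)-\mathbb E\varphi(N(0,1))$$
has a solution with $f$, $f'$ and $f''$ bounded (Chen et al., 2011, Lemma 2.4). It therefore suffices to show that $\mathbb E_*[Tf(T)-f'(T)]\to0$ for such $f$. By Taylor expansion,
$$\mathbb E_*[Tf(T)]=\sum_i\mathbb E_*[w_i^2\zeta_i^2f'(T^{(i)})]+\sum_i\mathbb E_*[w_i\zeta_if(T^{(i)})]+O(\eta_n).\tag{18}$$

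In the first sum, replace $L$ by its value at $\zeta_i=0$. By (15), the relative error is $O(s/K)$. Independence then lets us replace $\zeta_i^2$ by $v_i$, after which we restore $L$. This sum is thus $\mathbb E_*f'(T)+O(\eta_n+s/K)$.

In the second sum, fix $b$ and the other coordinates of $\zeta$, and apply (17) to $L$ as a function of $\zeta_i$. Moving $\zeta_i$ within $[-1,1]$ changes $L$ by a bounded factor. So by Cauchy–Schwarz, (15) and (16), the remainders total at most
$$C\sigma^{r+1}\sum_i(\mathbb E_*w_i^2)^{1/2}\lesssim\sqrt n\,\sigma^{r+1}.$$
In the other terms, replacing $f(T^{(i)})$ by $f(T)$ costs $O(s/K)$ in total, by (15). The absolute value of the second sum in (18) is therefore at most a constant times
$$\mathbb E_*\Big|\sum_iw_iv_i\theta_i\Big|+\sum_{k=1}^{r-1}\mathbb E_*|\Xi_k|+\sqrt n\,\sigma^{r+1}+\frac sK,\qquad\Xi_k=\sum_iw_ic_{ik}\zeta_iP_{ik}.\tag{19}$$

Near-orthogonality controls the first term. Put $h=Z(b-\beta)$, so that $|v_i-\mu'(z_i^Tb)|\le|h_i|$. Then
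$$\Big|\sum_iw_iv_i\theta_i\Big|\le\|Z^T\{d(Zb)u\}\|_\infty\sum_j|\phi_{bj}'|+\|w\|_2\|h\|_4\|\theta\|_4 .$$
On $\mathcal B$ we have $\|h\|_4\lesssim n^{1/4}\sqrt s\lambda$, and (16) gives $\mathbb E_*\|\theta\|_4\lesssim n^{1/4}\sigma$. Together with (3) and (14), this shows that the first term in (19) is $O(s\sqrt{\log p}/K)=o(1)$.

Under (K)(a), take $r=1$. There are no terms $\Xi_k$, and $\sqrt n\,\sigma^2\to0$, so the proof is complete in this case.

**Step 5: small perturbations.** Under (K)(b), we have $\sigma^2\le1/K\le n^{-\varepsilon}$ for large $n$. Fix $r>1/\varepsilon$, so that $\sqrt n\,\sigma^{r+1}\to0$. It remains to bound each $\mathbb E_*|\Xi_k|$.

Fix $b$. The vector $P_k=(P_{ik})_i$ is a fixed polynomial in the bounded vectors $\sum_jZ_j^m\phi_{bj}^{(m)}(t_j)$, $m\le k$. Round the coefficients $\phi^{(m)}_{bj}(t_j)$ with $j\in J(b)$ to multiples of $p^{-4}$, and replace the others by zero. By (14), this approximates $P_k$ to within $Cp^{-3}$ in each entry. The approximation belongs to a set of at most $e^{Cs\log p}$ vectors, and this set does not depend on $\zeta$.

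Hoeffding's inequality and a union bound give, for $x=C'\sqrt{s\log p}$ and large $n$,
$$P_\zeta\big(|\Xi_k|>x\|P_k\|_\infty+1/n\big)\le2e^{Cs\log p-cx^2}.$$
By (13), the $\mathbb E_*$-measure of this event is at most $1/n$ if $C'$ is large enough. We always have $|\Xi_k|\lesssim\sqrt n$. Also (15) and (16) give $\mathbb E_*\|P_k\|_\infty\lesssim\sigma\sqrt{\log n}$. Therefore
$$\mathbb E_*|\Xi_k|\lesssim\frac{s\sqrt{\log p\,\log n}}K+n^{-1/2}\to0 .$$
This completes the proof. ∎

### A.5 Proof of Theorem 5

Condition on $X$ and put $a=\tilde R^X$. Let $\hat\beta$ be the unperturbed fit for $Y$, and let $\tilde\beta$ be the fit with $K=n^\varepsilon s\log p$. This value of $K$ satisfies (K)(b), and both fits lie in $\mathcal B$ w.h.p. Subtracting their KKT conditions gives
$$c\|Z(\tilde\beta-\hat\beta)\|_n^2\le\frac Kn\|W\|_\infty\|\tilde\beta-\hat\beta\|_1\lesssim\frac{Ks\lambda\log p}{n}.$$
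Hence
$$\|Z(\tilde\beta-\hat\beta)\|_n/\lambda\lesssim\kappa,\qquad\kappa=n^{\varepsilon/2-1/4}s\log p.\tag{20}$$

Write $H(b)$ for $H$ computed with the weights $D^Y=d(Zb)$. Let $r(b)$ maximise $\langle a,r\rangle_n$ subject to $\|r\|_n\le1$ and $\|H(b)^Tr\|_\infty\le n\lambda$. Put $\hat\sigma=\|R^X\|_n$ and $\hat r=R^X/\hat\sigma$, so that $a=\hat\sigma\hat r+H(\hat\beta)\hat\vartheta$. The KKT conditions give
$$\langle a,\hat r\rangle_n=\hat\sigma+\lambda\|\hat\vartheta\|_1\le\|a\|_n .$$

For $b\in\mathcal B$, corresponding columns of $H(b)$ and $H(\hat\beta)$ differ in $\|\cdot\|_n$ by at most $\delta=C\|Z(b-\hat\beta)\|_n$. Thus $\hat r/(1+\delta/\lambda)$ is feasible at $b$, and
$$(1-\delta/\lambda)\langle a,\hat r\rangle_n\le\langle a,r(b)\rangle_n\le\hat\sigma\langle\hat r,r(b)\rangle_n+(\lambda+\delta)\|\hat\vartheta\|_1 .$$
Rearranging and using (4), we obtain
$$\|r(b)-\hat r\|_n^2\le2\{1-\langle\hat r,r(b)\rangle_n\}\le\frac{4\delta\|a\|_n}{\lambda\hat\sigma}\lesssim\frac{\|Z(b-\hat\beta)\|_n}{\lambda}.\tag{21}$$

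Let $\mathcal B_0\subseteq\mathcal B$ be an $n^{-10}$-net in $\ell_1$ with $\log|\mathcal B_0|\lesssim s\log p$, and let $[b]$ denote a nearest point of $\mathcal B_0$. Put
$$w(b)=\frac{r(b)}{\sqrt n\,d(Zb)},\qquad\hat w=\frac{\hat r}{\sqrt n\,d(Z\hat\beta)}.$$
By (20) and (21),
$$\|w([\hat\beta])-\hat w\|_2\lesssim n^{-4},\qquad\|w([\tilde\beta])-\hat w\|_2\lesssim\sqrt\kappa+s\lambda .$$
Hoeffding's inequality, with a union bound over pairs of points in $\mathcal B_0$, now gives w.h.p.
$$\big|\zeta^T\{\hat w-w([\tilde\beta])\}\big|\lesssim(\sqrt\kappa+s\lambda)\sqrt{s\log p}+n^{-3}.$$
The right side tends to zero because $s\log p\le n^{1/8-\varepsilon}$.

Finally, consider $u=d(Z\tilde\beta)\,w([\tilde\beta])$. It is a function of $\tilde\beta$ and $X$, and it satisfies (3) by the constraints defining $r([\tilde\beta])$. It is within $o_P(1)$ of $R^X/\|R^X\|_2$ in Euclidean norm, so it satisfies the other conditions of Theorem 3. Hence $\zeta^Tw([\tilde\beta])\xrightarrow{d}N(0,1)$. The same holds for $\zeta^T\hat w$, and Lemma 1 gives the result. ∎
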